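# Optimal E-values and E-processes for General Hypotheses under $f$-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

How much evidence against a null hypothesis can a differentially private algorithm report? The exact rate is known for two fixed distributions, independent records and pure privacy. We answer the question, to first order, for arbitrary composite nulls, arbitrarily dependent records and every $f$-differential privacy guarantee, including approximate and Gaussian privacy. The answer rests on an equivalence: private e-values are as powerful as deterministic e-values that stay valid when an adversary may rewrite $k$ records at the group privacy cost of $k$ records. For compact nulls, this expresses the optimal e-power as a Kullback–Leibler projection relaxed by optimal transport. One online algorithm attains the optimum at all sample sizes, and for several hypotheses about the same data, up to a factor arbitrarily close to one and polylogarithmic corrections. For i.i.d. data we obtain explicit formulas for the optimal e-power and expected sample size.

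## 1 Introduction

An e-value measures the evidence against a null hypothesis by the payoff of a unit bet that has no expected gain under the null.

**Definition 1.1.** Let $\mathcal P$ be a nonempty set of distributions for a dataset $X\in\mathcal X^n$. A non-negative, possibly randomized statistic $E$ is an *e-variable for $\mathcal P$* if $\mathbb E^P[E]\le1$ for all $P\in\mathcal P$. Its *e-power* against $Q$ is $\mathbb E^Q[\log E]$.

Without privacy, the theory is fully general. Every null has an optimal e-variable, and its e-power is given by a Kullback–Leibler projection [17, 21]. We seek a comparable theory for the central model of differential privacy (DP). One definition covers the guarantees we consider.

**Definition 1.2.** A *privacy curve* is a convex, nondecreasing, 1-Lipschitz function $h$ on $[0,1]$ with $h(0)=0$ and $0<h(1)<1$. A mechanism $\mathcal M$ is *$h$-DP* if, for all $x,x'$ differing in one record and all events $S$,
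$$\Pr[\mathcal M(x')\in S]\ge h\big(\Pr[\mathcal M(x)\in S]\big).$$

The curve $h(u)=e^{-\varepsilon}(u-\delta)_+$ gives $(\varepsilon,\delta)$-DP. Every $f$-DP guarantee is equivalent to a family of $(\varepsilon,\delta)$ guarantees [11], and hence to the supremum of their curves. Only perfect privacy and no privacy are excluded. For $\mu$-Gaussian DP (GDP), $h(u)=\Phi(\Phi^{-1}(u)-\mu)$ up to $u=\Phi(\mu/2)$, and $h$ has slope one thereafter.

The closest earlier work is by Jacobsen, Gonzalez, Brown, Fawaz and Ramdas [19]. For $P^n$ against $Q^n$ under pure $\varepsilon$-DP, they show that the optimal e-power per record is
$$\mathfrak R_\varepsilon=\inf_{Q'}\{\mathrm{KL}(Q'\|P)+\varepsilon\,\mathrm{TV}(Q',Q)\},\tag{1}$$
and they approach this rate sequentially by batching. They leave open composite hypotheses, approximate DP, and distribution-independent constructions for small $\varepsilon$. The Bernoulli case of (1) appeared earlier in private bandits [5].

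Csillag and Mesquita [10] and Kuang, Gang and Xia [20] privatize a given e-variable of bounded log-sensitivity by multiplicative noise, and the latter optimize within that class of mechanisms. Saha and Ramdas [25] study local DP. For binary decisions, Canonne et al. [8] determine the sample complexity of simple tests up to constants, and Chen, Pasupathy and Awan [9] give asymptotically efficient GDP tests.

Our contributions are:

- An equivalence between private and robust e-variables, which determines the optimal e-power for general hypotheses and every privacy curve (Theorem 2.1). For compact nulls it yields a transport formula (Proposition 2.1).
- An algorithm that realizes this equivalence at every time and for $K$ nulls at once. Each time and each null receives almost the whole privacy budget in the leading term (Theorem 3.1).
- Explicit optimal rates and expected sample sizes for i.i.d. data, attained without knowledge of the alternative (Theorem 3.2, Corollary 4.1). They are Legendre transforms of the curve $L\mapsto\mathfrak R_L$.
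- A negative answer to the distribution-independence question, for algorithms that see only likelihood ratios (Appendix B).

Several ingredients have earlier sources. Connections between privacy and robustness, and scores based on distance to a set, appear in [2, 3, 14, 16, 18]. Those reductions are designed to be tight up to constant factors, while here the leading constant must be preserved. Coupling bounds for private tests appear in [1, 8]. The duality between infimal convolutions and transport-relaxed divergences follows [6, 12].

Our algorithm builds on the sparse vector technique [15] and its variants with unequal budgets, general noise and one-sided noise [13, 23, 28]. Its threshold noise is a one-sided relative of canonical noise [4]. Noise shared across queries appears in [22], and the $\ell_\infty$ mechanism [27] has a similar joint tail under pure DP.

### Preliminaries and Notation

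The record space $\mathcal X$ is Polish and $d$ is Hamming distance. Functions and mechanisms are universally measurable unless called Borel. This includes $d(\cdot,A)$ for Borel $A$, whose sublevel sets are analytic. Mechanisms have finite outputs, and an undefined e-power counts as $-\infty$. We write $\mathfrak E_h(Q\|\mathcal P)$ for the supremum of the e-power over $h$-DP e-variables. Throughout, $\eta\in(0,1/8]$.

The *group privacy cost* of $h$ is
$$c(k)=-\log h^{\circ k}(1),\qquad\gamma=c(1),$$
where $h^{\circ k}$ is the $k$-fold iterate. Convexity gives $h(\lambda u)\le\lambda h(u)$ for $\lambda\in[0,1]$. Hence $c$ has nondecreasing increments and $c(k)\ge\gamma k$. We extend $c$ to a convex function on $\mathbb R$ by linear interpolation, with $c=0$ on the negative axis. For $L\ge0$, let $c^*(L)=\sup_k\{Lk-c(k)\}$.

With $k^*=\varepsilon^{-1}\log(1+(e^\varepsilon-1)/\delta)$, the standard cases are as follows. Lemma A.1 and Section 4 make the approximations precise.

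| Guarantee | $c(k)$ | $c^*(L)$ |
|---|---|---|
| $\varepsilon$-DP | $\varepsilon k$ | $0$ for $L\le\varepsilon$, then $\infty$ |
| $(\varepsilon,\delta)$-DP | $\approx\varepsilon k$ for $k<k^*$, then $\infty$ | $\approx(L-\varepsilon)_+k^*$ |
| $\mu$-GDP | $\approx\mu^2k^2/2$ | $\approx L^2/(2\mu^2)$ |

Standard facts are collected in Appendix A, and longer proofs are in Appendix C.

## 2 Batch Setting

### 2.1 Characterization of the Optimal E-power

In this section $Q$ and the members of $\mathcal P$ are arbitrary distributions on $\mathcal X^n$. A *cost* is a nondecreasing function $b:\{0,1,\dots\}\to[0,\infty]$ with $b(0)=0$.

**Definition 2.1.** A function $V:\mathcal X^n\to[0,\infty)$ is *$b$-robust* for $\mathcal P$ if some e-variable $W:\mathcal X^n\to[0,\infty]$, called its *witness*, satisfies
$$V(x)\,e^{-b(d(x,x'))}\le W(x')\qquad\text{for all }x,x'.$$
Let $\mathfrak D_b(Q\|\mathcal P)$ be the supremum of $\mathbb E^Q[\log V]$ over such $V$.

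Thus $V$ stays valid against an adversary who sees the data, rewrites any $k$ records, and pays by dividing the e-value by $e^{b(k)}$. Privacy turns out to correspond to the cost $b=c$. To state this at finite $n$, we bracket $c$ by two perturbations:
$$c^-_{\eta,r}(k)=c\big((1-\eta)(k-r)-1\big),\qquad c^+_r(k)=c(k+r)\ \ (k\ge1),\quad c_r^+(0)=0.$$

Call $B\ge3$ a *ceiling* if $\mathbb E^Q(\log W-B)_+\le2$ for every e-variable $W$. It suffices that $\mathbb E^Q(\log R-B)_+\le1$ for $R=dQ/dP$ and some $P\in\mathcal P$, because $(\log(W/R))_+\le W/R$. So a ceiling exists whenever some $\mathrm{KL}(Q\|P)$ is finite. For i.i.d. data whose log-likelihood ratio has finite variance, one can take $B=O(n)$.

**Theorem 2.1.** *Let $h$, $\mathcal P$ and $Q$ be arbitrary, and let $B$ be a ceiling. Put*
$$J=1+\Big\lfloor\frac{\log B}\eta\Big\rfloor,\qquad r^-=\frac{15}{\eta\gamma}\log\frac{3J}\eta,\qquad r^+=\Big\lceil\frac{\log B}\gamma\Big\rceil,$$
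*and write $c^-=c^-_{\eta,r^-}$ and $c^+=c^+_{r^+}$. Then*
$$(1-2\eta)\,\mathfrak D_{c^-}(Q\|\mathcal P)-\log J-4\ \le\ \mathfrak E_h(Q\|\mathcal P)\ \le\ \mathfrak D_{c^+}(Q\|\mathcal P)+\log B+4.$$
*If $c(n)<\infty$, the lower bound also holds with $B=\max(3,c(n))$, with no assumption on $Q$.*

For the standard guarantees, both sides reduce to a single quantity.

**Corollary 2.1.1 (pure and Gaussian DP).** *Let $b(k)=\varepsilon k$ for $\varepsilon$-DP. Let $b(k)=\mu^2k^2/2$ for $\mu$-GDP or for $(\mu^2/2)$-zero-concentrated DP. For all $\mathcal P$ and $Q$,*
$$(1-5\eta)\,\mathfrak D_b-C\eta^{-3}\log^2\frac{\log(en)}\eta\ \le\ \mathfrak E\ \le\ \mathfrak D_b,$$
*where $C$ depends only on an upper bound for $\varepsilon$ or $\mu$.*

In particular, $\mathfrak E/\mathfrak D_b\to1$ along any sequence of testing problems with $n\to\infty$ and $\mathfrak D_b/(\log\log n)^2\to\infty$.

**Corollary 2.1.2 (approximate DP).** *Let $\mathfrak A(m)=\mathfrak D_{b_m}$, where $b_m(k)=\varepsilon k$ for $k\le m$ and $b_m(k)=\infty$ otherwise. There is a constant $C_\eta$ such that, if $\varepsilon\le1$, $B$ is a ceiling and $\log(\varepsilon/\delta)\ge C_\eta\log B$, then under $(\varepsilon,\delta)$-DP*
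$$(1-3\eta)\,\mathfrak A\big((1+2\eta)k^*\big)-C_\eta\log B\ \le\ \mathfrak E\ \le\ \mathfrak A\big((1-2\eta)k^*\big)+C_\eta\log B.$$

### 2.2 Constructing Robust E-variables

We can compute $\mathfrak D_b$ by duality. Let $\overline{\mathcal P}$ be the set of Bayes mixtures of members of $\mathcal P$.

**Proposition 2.1.** *If $\mathcal P$ is weakly compact, then for every cost $b$,*
$$\mathfrak D_b(Q\|\mathcal P)=\inf_{P\in\overline{\mathcal P}}\ \inf_{(X,X'):\,X\sim Q}\Big\{\mathrm{KL}\big(\mathrm{law}(X')\,\|\,P\big)+\mathbb E\,b\big(d(X,X')\big)\Big\}.\tag{2}$$

The proof, in Appendix C.1, also constructs nearly optimal robust e-variables. On a finite record space compactness is no restriction, since closing $\mathcal P$ does not change its e-variables.

The transport term in (2) is $\varepsilon W_1$ for pure DP and $\frac{\mu^2}2W_2^2$ for Gaussian DP, where $W_1,W_2$ are Wasserstein distances in the Hamming metric. For approximate DP it is $\varepsilon W_1$, restricted to couplings that never change more than about $k^*$ records.

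We will often change the cost by the following rule.

**Lemma 2.1.** *Suppose $V$ is $b$-robust and $b'\ge\lambda b-s$, where $\lambda\in(0,1]$ and $s\ge0$. Then $e^{-s}V^\lambda$ is $b'$-robust. Hence $\mathfrak D_{b'}\ge\lambda\mathfrak D_b-s$.*

*Proof.* If $W$ is a witness for $V$, then $W^\lambda$ is an e-variable by Jensen's inequality, and it is a witness for $e^{-s}V^\lambda$. ∎

### 2.3 Bounding the Optimal E-power

An upper quantile of a private e-variable is robust.

**Lemma 2.2.** *Let $\mathcal M$ be an $h$-DP e-variable, $\beta\in(0,1)$ and $r=\lceil\log(1/\beta)/\gamma\rceil$. Put*
$$W(x)=\mathbb E\,\mathcal M(x),\qquad U(x)=\sup\{v:\Pr[\mathcal M(x)\ge v]\ge\beta\}.$$
*Then $\Pr[\mathcal M(x)>U(x)]\le\beta$, and for all $x,x'$,*
$$\beta U(x)\le W(x),\qquad U(x)\,e^{-c(d(x,x')+r)}\le W(x').\tag{3}$$
*In particular $\beta U$ is $c_r^+$-robust. Moreover,*
$$\mathbb E\log(1+\mathcal M(x))\le\log(1+U(x))+\beta\log(1+W(x))+1.\tag{4}$$

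*Proof.* By the definition of $U$, we have $\Pr[\mathcal M(x)>U(x)]\le\beta\le\Pr[\mathcal M(x)\ge U(x)]$. Also $\beta\ge e^{-\gamma r}\ge h^{\circ r}(1)$. Applying privacy $k=d(x,x')$ times gives
$$\Pr[\mathcal M(x')\ge U(x)]\ge h^{\circ k}(\beta)\ge e^{-c(k+r)}.$$
Markov's inequality now gives both parts of (3).

For (4), assume $W(x)<\infty$ and put $\ell=\log(1+\mathcal M(x))$ and $w=\log(1+W(x))$. Then
$$\ell\le\log(1+U(x))+w\,\mathbf 1\{\mathcal M(x)>U(x)\}+(\ell-w)_+,$$
and $\mathbb E(\ell-w)_+\le\mathbb Ee^{\ell-w}=1$. ∎

*Proof of the upper bound in Theorem 2.1.* Take $\beta=1/B$. The function $(1+\beta U)/2$ is $c^+$-robust with witness $(1+W)/2$. Therefore $\mathbb E^Q\log(1+U)\le\mathfrak D_{c^+}+\log(2B)$. Also $\beta\,\mathbb E^Q\log(1+W)\le(B+2+\log2)/B<2$. Integrate (4) with respect to $Q$. ∎

### 2.4 Matching the Optimal E-power

Let $V$ be $c$-robust with witness $W$, and let $A=\{\log V\ge y\}$. Then $e^ye^{-c(d(x,A))}\le W(x)$. So we can afford to report $e^y$ with probability $e^{-c(d(x,A))}$.

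We must do this for many levels $y$, and later for many times and hypotheses. Dividing the privacy budget among them would lose the leading constant. Instead, we spend almost the whole budget on one noise variable $Z$, which alone controls every overstatement of the evidence. Overstatements must be exponentially unlikely, while understatements need only be rare. A small fraction of the budget therefore suffices to control all understatements.

**Lemma 2.3.** *Let $g=e^{\eta\gamma}h$, and define $Z\in\{0,1,\dots\}$ by $\Pr[Z\ge k]=g^{\circ k}(1)$. Then:*

1. *$\sum_{z\ge0}\Pr[Z=z+1]\,\psi(z)\ge g(\mathbb E\psi(Z))$ for every $\psi$ with values in $[0,1]$.*
2. *$\Pr[Z\ge s]\le e^{-c((1-\eta)s-1)}$ for every real $s$.*

*Proof.* Write $u_k=g^{\circ k}(1)$. Since $g(u)\le e^{-(1-\eta)\gamma}u$, the sequence $u_k$ decreases to zero, so $Z$ is well defined.

For part 1, let $\chi$ equal $\psi(z)$ on $(u_{z+1},u_z]$. Then $\int_0^1\chi=\mathbb E\psi(Z)=:u$. Since $\Pr[Z=z+1]=g(u_z)-g(u_{z+1})$, the sum equals $\int_0^1g'\chi$. The derivative $g'$ is nondecreasing and $0\le\chi\le1$, so this integral is at least $\int_0^ug'=g(u)$.

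For part 2, take an integer $k\ge0$ and set $m=\lfloor(1-\eta)k\rfloor$ and $\ell=k-m\ge\eta k$. Then $u_\ell\le e^{-(1-\eta)\gamma\ell}\le e^{-\eta\gamma m}$. Using $h(\lambda u)\le\lambda h(u)$, induction gives
$$u_{\ell+i}\le e^{-\eta\gamma(m-i)}\,h^{\circ i}(1),\qquad0\le i\le m.$$
Hence $u_k\le e^{-c(m)}$. For $s>0$ take $k=\lceil s\rceil$. For $s\le0$ the claim is trivial. ∎

> **Algorithm 1: Alarms with shared noise**
>
> **Input:** $h$ and $\eta$; countably many alarms $i$ with weights $\pi_i>0$, $\sum_i\pi_i\le1$. For each round $t$: a slack $r_t>0$, a finite set $I_t$ of alarms, and queries $q_{i,t}$ of sensitivity one for $i\in I_t$.
>
> 1. Draw $Z$ as in Lemma 2.3.
> 2. Independently draw exponential variables $\xi_i,\zeta_i,\nu_{i,t}$ of rate $a_i=\eta\gamma\pi_i/5$.
> 3. In round $t$, for each $i\in I_t$ that is not yet retired:
>    - If $q_{i,t}(x)+\xi_i\le r_t/3+\nu_{i,t}$, retire $i$.
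>    - If $i$ has just been retired and $q_{i,t}(x)+\zeta_i\le r_t+Z$, announce that $i$ *rings*.

**Theorem 2.2.** *Algorithm 1 has the following properties.*

1. *Its entire output is $h$-DP.*
2. *Alarm $i$ rings in round $t$ with probability at most $\exp(-c^-_{\eta,r_t}(q_{i,t}(x)))$.*
3. *For each $i$ there is an event $F_i$, determined by the noise alone, with*
$$\Pr[F_i]\le3\sum_{t:\,i\in I_t}e^{-a_ir_t/3}.$$
*Outside $F_i$, alarm $i$ has rung by round $t$ whenever $i\in I_t$ and $q_{i,t}(x)\le0$.*

*Proof.* For part 1, fix neighbors $x,x'$ and a finite number of rounds. Fix a transcript $o$ recording the outcome of every comparison in those rounds. Translate the noise as follows:

- Add 1 to $Z$ and to every $\xi_i$ used.
- Add 2 to $\nu_{i,t}$ if $o$ retires $i$ in round $t$.
- Add 2 to $\zeta_i$ if $o$ retires $i$ without ringing it.

Each query changes by at most one between $x$ and $x'$. Consider the left side minus the right side of each comparison, and how the translation changes it:

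| Comparison | Outcome in $o$ | Change from the translation |
|---|---|---|
| first | fails | $+1$ |
| first | holds | $-1$ |
| second | fails | $+1$ |
| second | holds | $-1$ |

In each case the outcome is preserved. So noise that produces $o$ on $x$ is mapped to noise that produces $o$ on $x'$.

The translation depends only on $o$ and only increases the variables. It multiplies the joint density of the exponential variables by at least $\exp(-5\sum_ia_i)\ge e^{-\eta\gamma}$. For any set $S$ of transcripts it follows that
$$\Pr\nolimits_{x'}[S\mid Z=z+1]\ge e^{-\eta\gamma}\Pr\nolimits_x[S\mid Z=z],$$
where conditioning means running the algorithm with that value of $Z$. Part 1 of Lemma 2.3 gives
$$\Pr\nolimits_{x'}[S]\ge e^{-\eta\gamma}g(\Pr\nolimits_x[S])=h(\Pr\nolimits_x[S]).$$
Any event about the infinite output can be approximated by finite-round events under both laws at once. Since $h$ is continuous, the inequality extends to such events.

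For part 2, ringing implies $Z\ge q_{i,t}(x)-r_t$, because $\zeta_i\ge0$. Apply part 2 of Lemma 2.3.

For part 3, let $F_i$ be the event that $\max(\xi_i,\zeta_i,\nu_{i,t})>r_t/3$ for some $t$ with $i\in I_t$. Outside $F_i$, retirement in round $t$ implies $q_{i,t}\le2r_t/3$, so the alarm rings. Also $q_{i,t}\le0$ forces retirement by round $t$. ∎

*Proof of the lower bound in Theorem 2.1.* Let $V$ be $c^-$-robust with witness $W$. Setting $V$ to zero on a Borel $Q$-null set, we may assume it is Borel.

Run Algorithm 1 with one alarm of weight one, slack $r^-$ and $J$ rounds. Round $t$ uses the level $y_t=e^{\eta(J-t)}$ and the query $d(x,\{\log V\ge y_t\})$. Skip a round if this set is empty. Output $E=\frac12+e^{y_t}/(2J)$ if the alarm rings in round $t$, and $E=\frac12$ if it never rings.

This output is $h$-DP. By part 2 of Theorem 2.2 and robustness,
$$e^{y_t}\Pr[\text{ring in round }t]\le W(x).\tag{5}$$
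So $\mathbb E[E\mid x]\le(1+W(x))/2$, and $E$ is an e-variable.

Let $y=\min(\log V(x),B)$. If $y\ge1$, some level lies in $[(1-\eta)y,y]$. By part 3, with probability at least $1-\eta$ the alarm rings at that level or a higher one. Since $E\ge1/2$ always, we obtain, whether or not $y\ge1$,
$$\mathbb E[\log E\mid x]\ge(1-2\eta)y-\log J-1-\log2.$$
If $B$ is a ceiling, then $\mathbb E^Q[y]\ge\mathbb E^Q[\log V]-2$, because $V\le W$. If instead $B\ge c(n)$, then $V\le e^{c(n)}\inf W\le e^B$ everywhere. Taking the supremum over $V$ completes the proof. ∎

## 3 Sequential Setting

A null is now a set of distributions on $\mathcal X^{\mathbb N}$. An *$h$-DP e-process* is a sequence $(E_t)$ with three properties: $E_t$ depends only on $x_{1:t}$ and internal randomness, the whole sequence is $h$-DP, and $E_N$ is an e-variable for every stopping time $N$.

Each $E_t$ is a private e-variable, so the bounds of Section 2.3 apply at each time. The question is whether they can be attained at all times together. Batching does not achieve this in general. It discards dependence between batches, and under approximate or Gaussian DP the optimal e-power is not additive even for i.i.d. data (Section 4).

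### 3.1 Matching the Optimal E-power at All Times

**Theorem 3.1.** *Let $\mathcal P^1,\dots,\mathcal P^K$ be arbitrary nulls for the same stream, and let $B_t\ge3$. Put*
$$\Lambda_t=\log\frac{KtB_t}\eta,\qquad r_t=\frac{180K\Lambda_t^3}{\eta^3\gamma}.$$
*For all $m$ and $t$, let $V_t^m$ be a Borel $c^-_{\eta,r_t}$-robust e-variable for $\mathcal P^m$ on $\mathcal X^t$. Then one $h$-DP mechanism releases e-processes $(E_t^m)$ for all $K$ nulls, with the following guarantee.*

*Fix any stream $x$, and let $y_t^m=\min(\log V_t^m(x_{1:t}),B_t)$. With probability at least $1-\eta$,*
$$\log E_t^m\ge(1-\eta)y_t^m-3\Lambda_t\qquad\text{for all }m,t.\tag{6}$$
*For a single pair $(m,t)$, the inequality fails with probability at most $\max(1,y_t^m)^{-3}$, and*
$$\mathbb E[\log E_t^m\mid x]\ge(1-\eta)y_t^m-4\Lambda_t.\tag{7}$$

The functions $V_t^m$ need not be related to one another.

*Proof.* Let $w_j=1/(j(j+1))$ and $\ell_j=e^{\eta(j-1)}$ for $j\ge1$. Give alarm $(m,j)$ the weight $w_j/K$. Include it in $I_t$ when $\ell_j\le B_t$ and $\{\log V_t^m\ge\ell_j\}$ is nonempty. Its query is the distance from $x_{1:t}$ to this set. Let $T_{m,j}$ be the round in which it rings, and release
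$$E_t^m=\frac12+\frac12\sum_{j:\,T_{m,j}\le t}w_j\,w_{T_{m,j}}\,e^{\ell_j}.$$
Privacy follows from Theorem 2.2.

*Validity.* Let $W_t^m$ be a witness for $V_t^m$. As in (5), $e^{\ell_j}\Pr[T_{m,j}=t]\le W_t^m(x_{1:t})$. Hence
$$\mathbb E\Big[\sup_tE_t^m\ \Big|\ x\Big]\le\frac12+\frac12\sum_tw_tW_t^m(x_{1:t}).$$
The right side has expectation at most one under $\mathcal P^m$. So $E_N^m$ is an e-variable for every random time $N$.

*Failure probabilities.* If $(m,j)\in I_t$, then $j+1\le2+\eta^{-1}\log B_t\le2\Lambda_t/\eta$. Thus $a_{m,j}\ge\eta^3\gamma/(20K\Lambda_t^2)$, and $a_{m,j}r_t/3\ge3\Lambda_t$. Since $B_t\ge\ell_j$ in these rounds,
$$\Pr[F_{m,j}]\le3\sum_{t\ge1}\Big(\frac\eta{Kt\ell_j}\Big)^3\le4\Big(\frac\eta{K\ell_j}\Big)^3.$$
The sum over all alarms is at most $4\eta^3/(1-e^{-3\eta})\le\eta$.

*Power.* If $y_t^m<1$, the inequality in (6) follows from $E_t^m\ge1/2$. Otherwise choose $j$ with $(1-\eta)y_t^m\le\ell_j\le y_t^m$. Outside $F_{m,j}$ we have $T_{m,j}\le t$. Since $j\le B_t/\eta$,
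$$\log E_t^m\ge\ell_j-\log(8j^2t^2)\ge\ell_j-3\Lambda_t.$$
Moreover $\Pr[F_{m,j}]\le(y_t^m)^{-3}$. On $F_{m,j}$ the inequality fails by at most $y_t^m$, which gives (7). ∎

Suppose $B_t$ is a ceiling for each of $K$ alternatives at time $t$. Choosing each $V_t^m$ within one of optimal gives e-power at least
$$(1-\eta)\,\mathfrak D_{c^-_{\eta,r_t}}-4\Lambda_t-3$$
for every null and every time. This is the lower bound of Theorem 2.1 with a larger slack. For pure and Gaussian DP, we can also compare directly with arbitrary batch mechanisms.

**Corollary 3.1.1.** *Consider $\varepsilon$-DP or $\mu$-GDP. For all $m\le K$ and $t\ge1$, let $\mathcal M_t^m$ be a Borel private e-variable for $\mathcal P^m$ on $\mathcal X^t$, each using the whole budget. One mechanism with that same total budget releases e-processes such that, for every stream $x$ and all $m,t$,*
$$\mathbb E[\log E_t^m\mid x]\ge(1-4\eta)\,\mathbb E\log\mathcal M_t^m(x_{1:t})-CK^2\eta^{-7}\log^6(Kt/\eta).$$
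*Here $C$ depends only on an upper bound for $\varepsilon$ or $\mu$.*

The comparison is pointwise in the data, so it holds against all alternatives at once.

### 3.2 Optimal Rates and Expected Stopping Times for I.I.D. Data

Let the records be i.i.d. Under the null, their law belongs to a convex, weakly compact set $\mathcal P_0$. Examples are a single distribution, and all distributions on $[0,1]$ with mean at most a given value. For a law $Q$ on $\mathcal X$, define
$$\mathfrak R_L=\inf_{P\in\mathcal P_0}\inf_{Q'}\{\mathrm{KL}(Q'\|P)+L\,\mathrm{TV}(Q',Q)\},$$
$$\Psi(n)=\sup_{L\ge0}\{n\mathfrak R_L-c^*(L)\},\qquad N^*=\inf_{L>0}\frac{\log(1/\alpha)+c^*(L)}{\mathfrak R_L}.\tag{8}$$

Write $\mathfrak E_n$ for the optimal $h$-DP e-power from $n$ records, and put $\bar\gamma=\min(1,\gamma)$. A sequential test with rejection time $N$ has level $\alpha$ if $\Pr[N<\infty]\le\alpha$ under the null.

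**Theorem 3.2.** *Fix $\mathcal P_0$ and $\theta\in(0,1)$. For every $h$ there is an $h$-DP e-process $(E_t)$, depending on neither $Q$ nor $\alpha$, with the following property. For every $Q\notin\mathcal P_0$ with $\inf_{P\in\mathcal P_0}\mathrm{KL}(Q\|P)<\infty$, there is a constant $C=C(\mathcal P_0,Q,\theta)$, independent of $h$, such that:*

1. *If $n\bar\gamma\ge C\log^3(e+n)$, then*
$$\Psi((1-\theta)n)\le\mathbb E^Q[\log E_n]\le\mathfrak E_n\le\Psi((1+\theta)n).$$
2. *If $N^*\bar\gamma\ge C\log^3(e+N^*)$, then the level-$\alpha$ test $N=\inf\{t:E_t\ge1/\alpha\}$ has $\mathbb E^Q[N]\le(1+\theta)N^*$. Under $Q$, every $h$-DP level-$\alpha$ sequential test rejects by time $(1-\theta)N^*$ with probability at most $\theta$.*

Thus $N^*$ is the optimal expected sample size, including its leading constant. The size condition is mild. The outputs of an $h$-DP mechanism on any two datasets are within total variation $n(1-h(1))\le n\gamma$, so reliable testing already requires $n\gamma=\Omega(1)$. The proof is in Appendix C.2.

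## 4 Explicit Rates for Approximate and Gaussian Privacy

**Corollary 4.1.** *For $(\varepsilon,\delta)$-DP with $0<\delta\le\min(\varepsilon,1/2)$, Theorem 3.2 holds with*
$$\Psi(n)=\sup_{L\ge\varepsilon}\{n\mathfrak R_L-(L-\varepsilon)k^*\},\qquad N^*=\inf_{L\ge\varepsilon}\frac{\log(1/\alpha)+(L-\varepsilon)k^*}{\mathfrak R_L}.$$
*For $\mu$-GDP it holds with*
$$\Psi(n)=\sup_{L\ge0}\Big\{n\mathfrak R_L-\frac{L^2}{2\mu^2}\Big\},\qquad N^*=\inf_{L>0}\frac{\log(1/\alpha)+L^2/(2\mu^2)}{\mathfrak R_L}.$$

The first formula locates the point at which $\delta$ begins to help. Let $s_\varepsilon$ be the right derivative of the concave function $L\mapsto\mathfrak R_L$ at $\varepsilon$. Then
$$\Psi(n)=n\mathfrak R_\varepsilon\quad\Longleftrightarrow\quad n\,s_\varepsilon\le k^*.$$
Up to this sample size, approximate DP gives no first-order gain over pure DP. Beyond it, $\Psi(n)/n$ increases to the non-private rate.

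For a simple null, $s_\varepsilon$ is the total variation between $Q$ and the minimizer in (1). The parameter $L$ is the logarithmic width of the interval to which [19] clip the likelihood ratio. Formula (8) says how to choose that width under any privacy guarantee.

## 5 Conclusion

To first order, a privacy guarantee affects e-power only through its group privacy cost. This reduces optimal private testing to a deterministic robustness problem. Its solutions for all times and several hypotheses can be released together.

Our results have limits. The lower-order terms are large and not optimized, and the slack grows linearly with the number of hypotheses. Algorithm 1 needs distances to level sets of $V$. These can be found by sorting when $V$ is a product over records, but may be expensive in general. The transport formula needs a compact null, although Theorems 2.1 and 3.1 do not. Rényi DP at a single order is not covered.

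## References

1. J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS, 2018.
2. H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.
3. H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.
4. J. Awan, S. Vadhan. Canonical noise distributions and private hypothesis tests. *Ann. Statist.*, 2023.
5. A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.
6. S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
7. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
8. C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.
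9. Y.-W. Chen, R. Pasupathy, J. Awan. Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.
10. D. Csillag, D. Mesquita. Differentially private e-values. arXiv:2510.18654.
11. J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
12. P. Dupuis, Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM: COCV*, 2022.
13. D. Durfee. Unbounded differentially private quantile and maximum estimation. NeurIPS, 2023.
14. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
15. C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC, 2009.
16. K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS, 2022.
17. P. Grünwald, R. de Heide, W. Koolen. Safe testing. *JRSS B*, 2024.
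18. S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
19. B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz, A. Ramdas. Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.
20. Q. Kuang, B. Gang, Y. Xia. Gaussian differentially private e-values: construction, threshold calibration, and multiple testing. arXiv:2605.29388.
21. M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 2025.
22. C. Lebeda. Better Gaussian mechanism using correlated noise. SOSA, 2025.
23. M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. *PVLDB*, 2017.
24. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
25. A. Saha, A. Ramdas. Optimal e-variables under constraints. arXiv:2604.21680.
26. M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
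27. T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
28. Y. Zhu, Y.-X. Wang. Improving sparse vector technique with Rényi differential privacy. NeurIPS, 2020.

## A Useful technical lemmas

**Variational formulas.** For $W\ge0$, we have $\mathbb E^Q\log W\le\mathrm{KL}(Q\|P)+\log\mathbb E^PW$. For an event $F$, we have $Q(F)\log(1/P(F))\le\mathrm{KL}(Q\|P)+\log2$. On a compact metric space, $\mathrm{KL}(Q\|P)$ is the supremum of $\mathbb E^Q\varphi-\mathbb E^Pe^\varphi+1$ over continuous $\varphi$.

**Bounded differences [24].** A function of $n$ independent variables with sensitivity $L$ exceeds its mean by $\tau Ln$ or more with probability at most $e^{-2\tau^2n}$. The same bound holds for the lower tail.

**Minimax [26].** Let $F(a,b)$ be real-valued on a product of convex sets, concave and upper semicontinuous in $a$, and convex and lower semicontinuous in $b$. If $b$ ranges over a compact set, then $\sup_a\min_bF=\min_b\sup_aF$.

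**Group privacy [7, 11].** If $d(x,x')=k$, then $\mathrm{KL}(\mathcal M(x)\|\mathcal M(x'))$ is at most $\varepsilon k$ under $\varepsilon$-DP, and at most $\mu^2k^2/2$ under $(\mu^2/2)$-zero-concentrated DP. The latter guarantee is implied by $\mu$-GDP.

**Lemma A.1.**

1. *Under $(\varepsilon,\delta)$-DP, $c(k)\ge\varepsilon k$ for all $k$, and $c(k)=\infty$ for $k\ge k^*$. For integers $0\le k\le k^*-1/\varepsilon$, we have $c(k)\le\varepsilon k+1/2$.*
2. *Under $\mu$-GDP, $\gamma=-\log(2\Phi(-\mu/2))$, which is $\Theta(\mu)$ for bounded $\mu$. With $k_0=\lceil1/\gamma\rceil$, we have $c(k)\ge\frac12\mu^2(k-k_0)_+^2$ for all $k$. For integers $k\ge0$, we have $c(k)\le\frac12(\mu k+1)^2+1$.*

*Proof.* For part 1, put $\delta'=\delta/(e^\varepsilon-1)$. Iterating $h$ gives
$$h^{\circ k}(1)=\big((1+\delta')e^{-\varepsilon k}-\delta'\big)_+=(1+\delta')\big(e^{-\varepsilon k}-e^{-\varepsilon k^*}\big)_+.$$
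The claims follow, using $-\log(1-e^{-1})<1/2$.

For part 2, we have $h^{\circ k_0}(1)\le e^{-1}<1/2$ and $h^{\circ k}(1/2)=\Phi(-\mu k)$. Hence $h^{\circ k}(1)\ge\Phi(-\mu k)$, and $h^{\circ k}(1)\le\Phi(-\mu(k-k_0))$ for $k\ge k_0$. Now use $(2\pi)^{-1/2}e^{-(z+1)^2/2}\le\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$. The lower bound on $c$ extends to real $k$ by convexity. ∎

## B Distribution-independent e-variables lose a factor of $\varepsilon$

Jacobsen et al. [19] construct a private e-variable that uses only the observed likelihood ratios, with rate $\Omega(\varepsilon)\,\mathfrak R_\varepsilon$ for small $\varepsilon$. They ask whether a distribution-independent construction can avoid this loss.

Call an $\varepsilon$-DP mechanism on $[0,\infty)^n$ *distribution-independent* if, for every pair $Q\ll P$, applying it to the values $\frac{dQ}{dP}(X_i)$ gives an e-variable for $P^n$.

**Proposition B.1.** *For every $\varepsilon>0$ there are Bernoulli laws $P\ne Q$ for which every distribution-independent mechanism has e-power at most $2\varepsilon\cdot n\mathfrak R_\varepsilon$.*

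*Proof.* Let $a=\tanh(\varepsilon/2)$, $P=\mathrm{Bern}(1/2)$ and $Q=\mathrm{Bern}((1+a)/2)$. The likelihood ratio takes the values $1\pm a$, whose quotient is $e^\varepsilon$. It is therefore robust for the cost $\varepsilon k$. Proposition 2.1 and Pinsker's inequality give $\mathfrak R_\varepsilon=\mathrm{KL}(Q\|P)\ge a^2/2$.

The law $\nu$ of the likelihood ratio under $Q$ has mean $1+a^2$. So $\nu'=(\nu+a^2\delta_0)/(1+a^2)$ has mean one, where $\delta_0$ is the point mass at zero. Hence $\nu'$ is the null law of the likelihood ratio for the pair $\nu'(dx)$, $x\,\nu'(dx)$, and the mechanism must be an e-variable for $(\nu')^n$.

Apply the upper bound of Corollary 2.1.1, and use the product maximal coupling in (2). The e-power against $\nu^n$ is at most $n\varepsilon\,\mathrm{TV}(\nu,\nu')\le n\varepsilon a^2$. ∎

## C Deferred proofs

We embed $\mathcal X$ homeomorphically as a Borel subset of a compact metric space $\bar{\mathcal X}$.

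### C.1 Deferred proofs from Section 2

*Proof of Proposition 2.1.* Let $V$ be $b$-robust. Its witness $W$ is an e-variable for every $P\in\overline{\mathcal P}$. For any coupling with finite objective,
$$\mathbb E\log V(X)\le\mathbb E\log W(X')+\mathbb E\,b(d)\le\mathrm{KL}(\mathrm{law}(X')\|P)+\mathbb E\,b(d).$$

For the reverse inequality, let $\Gamma$ be the set of laws on $\bar{\mathcal X}^n\times\bar{\mathcal X}^n$ that have first marginal $Q$ and are concentrated on $\{b(d)<\infty\}$. Hamming distance is lower semicontinuous, so this set is closed, and $\Gamma\times\overline{\mathcal P}$ is convex and compact. For continuous $\varphi$ on $\bar{\mathcal X}^n$, define
$$F(\varphi;\Pi,P)=\int\big[\varphi(x')+b(d(x,x'))\big]\,d\Pi-\mathbb E^Pe^\varphi+1.$$
This is concave and continuous in $\varphi$, and affine and lower semicontinuous in $(\Pi,P)$. So $\sup_\varphi\min_{\Pi,P}F=\min_{\Pi,P}\sup_\varphi F$. By the variational formula, the latter quantity is the right side of (2). Indeed, a finite divergence forces the second marginal of $\Pi$ to be concentrated on $\mathcal X^n$.

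Now fix $\varphi$, and put
$$G(x)=\min_{x'}\{\varphi(x')+b(d(x,x'))\},\qquad M=\max_{P}\mathbb E^Pe^\varphi.$$
The function $G$ is continuous, being a minimum of finitely many continuous functions, one for each set of coordinates that may be changed. A Borel choice of minimizer $x'$ shows that
$$\min_{\Pi,P}F=\mathbb E^QG-M+1\le\mathbb E^QG-\log M.$$
The right side is the e-power of $V=e^G/M$, which is $b$-robust with witness $e^\varphi/M$. ∎

*Proof of Corollary 2.1.1.* Group privacy and the variational inequality give
$$\mathbb E\log\mathcal M(x)\le b(d(x,x'))+\log\mathbb E\,\mathcal M(x').\tag{9}$$
So $\exp(\mathbb E\log\mathcal M(x))$ is $b$-robust, which proves the upper bound.

For the lower bound it suffices to treat pure DP and GDP. In both cases,
$$c^-_{\eta,r}\ge(1-3\eta)\,b-C(1+\gamma r)^2/\eta.\tag{10}$$
For pure DP this follows from $c^-_{\eta,r}(k)\ge(1-\eta)\varepsilon k-\varepsilon(r+1)$. For GDP, Lemma A.1 gives $c^-_{\eta,r}(k)\ge\frac12((1-\eta)\mu k-s)_+^2$, where $s=\mu(r+1+k_0)\le C(1+\gamma r)$. Then use $(a-s)_+^2\ge(1-\eta)a^2-s^2/\eta$ for $a,s\ge0$.

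Apply Theorem 2.1 with $B=\max(3,c(n))\le Cn^2$, and then Lemma 2.1 with (10). ∎

*Proof of Corollary 2.1.2.* Put $m=k^*-1/\varepsilon-r^+$ and $m'=r^-+(k^*+1)/(1-\eta)$. Since $\gamma\ge\varepsilon$ and $\varepsilon\le1$, both $\varepsilon r^+$ and $\varepsilon r^-$ are $O_\eta(\log B)$. Also $\varepsilon k^*\ge\log(\varepsilon/\delta)$. For $C_\eta$ large enough, it follows that $m\ge(1-2\eta)k^*$ and $m'\le(1+2\eta)k^*$.

Lemma A.1 gives
$$c^+\le b_m+\varepsilon r^++\tfrac12,\qquad c^-\ge(1-\eta)\,b_{m'}-\varepsilon(r^-+1).$$
Apply Theorem 2.1 and Lemma 2.1, noting that $\mathfrak A$ is nonincreasing. ∎

### C.2 Deferred proofs from Sections 3 and 4

*Proof of Corollary 3.1.1.* By (9), $V=\exp(\mathbb E\log\mathcal M_t^m)$ is $b$-robust. By (10) and Lemma 2.1, $V^{1-3\eta}\exp(-C(1+\gamma r_t)^2/\eta)$ is $c^-_{\eta,r_t}$-robust. Its logarithm is therefore at most $B_t=\max(3,c(t))\le Ct^2$. Use these functions in Theorem 3.1. Where $V\ge1$, the claim follows from (7). Elsewhere it follows from $E_t^m\ge1/2$. ∎

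*Proof of Theorem 3.2.* Put $\eta=\theta/20$. Implicit constants depend only on $\mathcal P_0$, $Q$ and $\theta$. Call $n$ *large* if $n\bar\gamma\ge C\log^3(e+n)$ for a sufficiently large constant $C$ of this kind. This forces $n\ge C$.

**Properties of $\Psi$.** Define
$$\kappa(s)=\min\{\mathrm{KL}(Q'\|P):P\in\mathcal P_0,\ \mathrm{TV}(Q',Q)\le s\}.$$
Both KL and TV are weakly lower semicontinuous. Taking weak limits on $\bar{\mathcal X}$ shows that the minimum is attained and that $\kappa$ is continuous at zero. The function $\kappa$ is convex and nonincreasing, with $0<\kappa(0)<\infty$ and $\kappa(1)=0$.

It follows that $\mathfrak R_L=\min_{s\in[0,1]}\{\kappa(s)+Ls\}$ is concave in $L$. It satisfies $0<\mathfrak R_L\le L$ for $L>0$ and increases to $\kappa(0)$. Convex duality for $c$ and the minimax theorem give, for real $n>0$,
$$\Psi(n)=\min_{s\in[0,1]}\{n\kappa(s)+c(ns)\}.\tag{11}$$

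By (8), $\Psi$ is convex and $\Psi(0)=0$. Since $c^*=0$ on $[0,\gamma]$, we have $n\bar\gamma\mathfrak R_1\le\Psi(n)\le n\kappa(0)$. Therefore, for $\lambda\in[0,1]$ and $m'\ge m\ge0$,
$$\lambda\Psi(m)\ge\Psi(\lambda m),\qquad\Psi(m')-\Psi(m)\ge(m'-m)\bar\gamma\mathfrak R_1.\tag{12}$$
For large $n$, an error $O(\log n)$ can thus be absorbed by changing the argument of $\Psi$ by $\eta n$. Finally, $\Psi(N^*)=\log(1/\alpha)$.

**Constructing the e-process.** Let $(\varphi_i)$ be uniformly dense in the continuous functions $\bar{\mathcal X}\to[0,1]$. Put
$$e_{i,L}=\frac{e^{L\varphi_i}}{\max_{P\in\mathcal P_0}\mathbb E^Pe^{L\varphi_i}}.$$
Take $K=1$ and $B_t=3t^2$ in Theorem 3.1. The product $\prod_{s\le t}e_{i,L}(x_s)$ is robust for the cost $Lk$, with itself as witness. Also
$$c^-_{\eta,r_t}(k)\ge(1-\eta)Lk-L(r_t+1)-c^*(L).$$
By Lemma 2.1, a $c^-_{\eta,r_t}$-robust e-variable is defined by
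$$\log V_t^{i,L}=(1-\eta)\sum_{s\le t}\log e_{i,L}(x_s)-L(r_t+1)-c^*(L).$$
Let $L_j=(1-\eta)^j$ for $j\in\mathbb Z$. With the weights $w_j=1/(j(j+1))$, set
$$V_t=\min\Big\{e^{B_t},\ \sup_{i,j}\tfrac12w_iw_{|j|+1}V_t^{i,L_j}\Big\}.$$
The corresponding weighted sum of witnesses is a witness for $V_t$. Let $(E_t)$ be the e-process given by Theorem 3.1.

**Its power.** The function $\rho_i(L)=\mathbb E^Q\log e_{i,L}$ is concave and vanishes at zero. We claim that $\sup_i\rho_i(L)\ge\mathfrak R_L$. Apply the proof of Proposition 2.1 to one record with $b(1)=L$. It gives continuous e-variables whose logarithms have range at most $L$ and whose e-powers approach $\mathfrak R_L$. Density of $(\varphi_i)$ proves the claim.

Fix a grid point $\bar L$ with $\mathfrak R_{\bar L}\ge(1-\eta)\kappa(0)$. By concavity,
$$\mathfrak R_L\ge\sigma L\quad\text{for }L\le\bar L,\qquad\sigma=\mathfrak R_{\bar L}/\bar L>0.\tag{13}$$

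There is a finite set $I$ with $\max_{i\in I}\rho_i(L)\ge(1-\eta)\mathfrak R_L$ at all grid points $L\le\bar L$. To see this, let $\sigma_0=\sup_L\mathfrak R_L/L=\lim_{L\downarrow0}\mathfrak R_L/L$. Choose a small grid point $L'$ and an index $i$ with $\rho_i(L')\ge(1-\eta)\sigma_0L'$. By concavity this index works for all $L\le L'$. Only finitely many grid points remain.

Let $n$ be large and $m=(1-5\eta)n$. Choose $L^\circ\ge\gamma$ with $m\mathfrak R_{L^\circ}-c^*(L^\circ)\ge\Psi(m)-1$. Let $L=L_j$ be the largest grid point not exceeding $\min(L^\circ,\bar L)$. Then
$$\mathfrak R_L\ge(1-\eta)\mathfrak R_{L^\circ},\qquad c^*(L)\le c^*(L^\circ),\qquad|j|=O(\log n).$$
Take the index $i\in I$ that works for $L$. By (13) and bounded differences,
$$\sum_{s\le n}\log e_{i,L}(X_s)\ge(1-2\eta)n\mathfrak R_L$$
except with probability $e^{-2\eta^2\sigma^2n}$. Since $n$ is large, (13) also gives $L(r_n+1)\le\eta n\mathfrak R_L$. Outside the exceptional event,
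$$\log V_n^{i,L}\ge(1-4\eta)n\mathfrak R_L-c^*(L)\ge\Psi(m)-1.$$
The weights cost $O(\log n)$, and $\Psi(n)\le B_n$. Hence $\log V_n\ge\Psi((1-6\eta)n)$. Theorem 3.1 and (12) now give
$$Q\big[\log E_n<\Psi((1-8\eta)n)\big]=O\big((n\bar\gamma)^{-3}\big).\tag{14}$$

Since $E_n\ge1/2$, equations (12) and (14) yield $\mathbb E^Q\log E_n\ge\Psi((1-10\eta)n)$. This is the lower bound in part 1.

For $n\ge n_0=\lceil N^*/(1-8\eta)\rceil$, equation (14) also bounds $Q[N>n]$. Summing over $n$,
$$\mathbb E^Q[N]\le n_0\big(1+O((n_0\bar\gamma)^{-3})\big)\le(1+\theta)N^*.$$

**The converse.** Let $n$ be large, let $n'=(1+\eta)n$, and let $E$ be any $h$-DP e-variable on $n$ records. We show that
$$\mathbb E^Q\log E\le\Psi(n')+O(1),\qquad Q[\log E>\Psi(n')+2]=o(1),\tag{15}$$
uniformly in $h$ and $E$ as $n\to\infty$.

Choose $P_*$ attaining $\kappa(0)$. Put $\ell=\log(dQ/dP_*)$ and $S=\sum_{i\le n}\ell(X_i)$, so that $\mathbb E^Q[Ee^{-S}]\le1$. Fix $s_1>0$ with $(1+\eta)\kappa(s_1)\ge(1+\eta/2)\kappa(0)$. Let $s$ attain (11) at $n'$.

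*Case $s\le s_1$.* Here $\Psi(n')\ge(1+\eta/2)n\kappa(0)$. Jensen's inequality gives the first part of (15). Markov's inequality and the law of large numbers for $S$ give the second.

*Case $s>s_1$.* Take $U$, $W$ and $r$ from Lemma 2.2 with $\beta=1/n$. Let $A$ be a Borel subset of $\{\log U>\Psi(n')+2\}$ with the same $Q^n$-measure. Put $D=d(\cdot,A)$, with $D=\infty$ if $A$ is empty, and let $\tau=\eta s_1/3$. We claim that
$$Q^n[D\le1]\le e^{-2\tau^2n}.\tag{16}$$

Suppose not. Bounded differences then gives $\mathbb E^{Q^n}D\le1+\tau n$. Let $(Q',P)$ attain $\kappa(s)$. The product maximal coupling gives $\mathbb E^{(Q')^n}D\le1+(s+\tau)n$. So the event $F=\{D\le1+(s+2\tau)n\}$ has $(Q')^n$-probability at least $1-e^{-2\tau^2n}$.

Since $n$ is large, $1+r\le\tau n$. Therefore $D+r\le(s+3\tau)n\le n's$ on $F$. By (3), on $F$ we have
$$\log W\ge\Psi(n')+2-c(n's)\ge n\kappa(s)+2.$$
Hence $P^n(F)\le e^{-n\kappa(s)-2}$. The variational inequality for events gives
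$$(1-e^{-2\tau^2n})(n\kappa(s)+2)\le n\kappa(s)+\log2.$$
This is false for large $n$, because $\kappa(s)\le\kappa(0)$. So (16) holds, and the probability in (15) is at most $1/n+e^{-2\tau^2n}$.

For the expectation, integrate (4). The middle term contributes at most $(n\kappa(0)+\log2)/n=O(1)$. Outside $A$, we have $\log(1+U)\le\Psi(n')+3$ almost surely. On $A$, the bound $U\le nW$ gives
$$\log(1+U)\le\log n+\sum_i\ell(X_i)_++(1+W)e^{-S}.$$
The last term has mean at most 2. If $X\in A$, then resampling $X_i$ gives a dataset with $D\le1$, and the resampled dataset is independent of $X_i$. By (16),
$$\mathbb E^Q\big[\ell(X_i)_+\mathbf 1_A(X)\big]\le\mathbb E^Q[\ell_+]\,e^{-2\tau^2n}.$$
Since $\mathbb E^Q[\ell_+]<\infty$, the total contribution of $A$ is $O(1)$. This proves (15).

The upper bound in part 1 follows from (15) and (12). For part 2, let $N'$ be the rejection time of an $h$-DP level-$\alpha$ test. Take $n=\lfloor(1-\theta)N^*\rfloor$ and $E=\mathbf 1\{N'\le n\}/\alpha$. By (12), $\log(1/\alpha)=\Psi(N^*)>\Psi(n')+2$. So (15) gives $Q[N'\le n]\le\theta$ once $C$ is large enough. ∎

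*Proof of Corollary 4.1.* Let $c_0^*(L)$ be $(L-\varepsilon)_+k^*$ or $L^2/(2\mu^2)$, and let $\Psi_0$ be defined from it as in (8). We first show that
$$|c^*(L)-c_0^*(L)|=O(1+L/\bar\gamma).\tag{17}$$
The lower bounds on $c$ in Lemma A.1 give $c^*\le c_0^*$ for approximate DP and $c^*\le c_0^*+Lk_0$ for GDP. For the other direction, evaluate $Lk-c(k)$ at $k=\lfloor k^*-1/\varepsilon\rfloor_+$ or $k=\lfloor L/\mu^2-1/\mu\rfloor_+$, respectively. The errors are at most $1+L(1+1/\varepsilon)$ and $1+L(1+1/\mu)$. Since $\gamma\le3\varepsilon$ in the first case and $\bar\gamma=O(\mu)$ in the second, (17) follows.

For any $L^\circ$, put $L=\min(L^\circ,\bar L)$. For large $n$, equations (13) and (17) give
$$n\mathfrak R_L-c^*(L)\ge(1-2\eta)\,n\mathfrak R_{L^\circ}-c_0^*(L^\circ)-O(1).$$
The same holds with $c^*$ and $c_0^*$ exchanged. Taking suprema over $L^\circ$ and using (12),
$$\Psi((1-3\eta)n)\le\Psi_0(n)\le\Psi((1+4\eta)n).$$
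The corresponding values of $N^*$ therefore differ by a factor $1+O(\eta)$. Applying Theorem 3.2 with a smaller tolerance completes the proof. ∎
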